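\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{\it Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\LARGE Strong uniform laws for the rank-based wavelet estimator of an arbitrary copula density}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\\
We determine the exact almost sure rate, in supremum norm, at which the rank-based linear wavelet estimator of a copula density deviates from the wavelet projection of that density. The density need not be smooth, continuous or bounded. After a normalization computed from the ranks, the deviation obeys the same law of the logarithm for every copula density. It also yields confidence bands on the closed cube that are asymptotically valid uniformly over all copulas. We then give a necessary and sufficient condition for the effect of the ranks to be negligible. In dimension $d\ge3$ it holds for every density in $L_{d/(d-2)}$, and this exponent is sharp. In a class containing the Gaussian, Student and Clayton copulas, it holds if and only if there is no tail dependence.

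\section{Introduction}

Let $(X_1,\ldots,X_d)$, $d\ge2$, be a random vector with continuous marginal distribution functions $F_1,\ldots,F_d$. Its copula $C$ is the distribution function of $U=(F_1(X_1),\ldots,F_d(X_d))$. When $U$ has a Lebesgue density $c$ on $[0,1]^d$, this function is called the copula density. The margins are rarely known, so $c$ has to be estimated from normalized ranks, or pseudo-observations, rather than from copies of $U$.

Nonparametric estimation of $c$ goes back at least to the kernel method of \cite{gm}. A lasting difficulty is that many of the densities used in practice, among them the Gaussian, Student, Clayton and Gumbel ones, are unbounded. Much wilder examples are built in \cite{lz}. For the distribution function $C$, conditions that accommodate the usual families were found in \cite{ogv} and \cite{seg}. For the density, \cite{bet} and \cite{gcp} allow $c$ to be unbounded, with results that are pointwise or uniform away from the boundary.

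Rank-based wavelet estimators were introduced in \cite{gmt} and \cite{aut}, for bounded densities and mainly for quadratic loss. Seck and Mamane \cite{sm} turned to the supremum norm. For a bounded continuous $c$, they give the exact almost sure limit for the oracle estimator, which uses the true margins. Their result is of the same kind as the laws of the logarithm in \cite{gn} and \cite{var}. They bound the effect of the ranks by $o(1)$, and argue that pseudo-observations do not alter the rate. This leaves two questions. What is the exact rate of the rank-based estimator for the copulas that are actually used? And when do ranks really behave like genuine observations?

Our goal is to answer both questions for all copulas. At resolution level $j$, with the estimator centered at the wavelet projection of $c$, we prove the following.
\begin{enumerate}
\item An almost sure limit law with exact constant holds for every copula, up to a truncation required by degenerate cases (Theorem \ref{t1}).
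\item The studentized maximal deviation is almost surely equivalent to $\sqrt{2dj\log2}$ for every copula density. The associated bootstrap band is asymptotically valid uniformly over all copulas, and asymptotically exact for every density (Theorem \ref{t2}).
\item The ranks are negligible if and only if two explicit conditions hold (Theorem \ref{t3}). For $d\ge3$ they hold on $L_{d/(d-2)}$, while in any larger Lebesgue space the ranks can cost a power of $2^j$ (Theorem \ref{t4}).
\item For the usual smooth families, the ranks are negligible exactly under tail independence. Under tail dependence, the rate $\sqrt{j2^{dj}/n}$ of \cite{sm} becomes $2^{(d-1/2)j}\sqrt{\log\log n/n}$, and the effect of the ranks has this same order (Theorem \ref{t5}).
\end{enumerate}

The influence function that we use is the classical one for rank statistics with a smooth score \cite{rsz}, and its variance is estimated as in \cite{ggr}. For a fixed class of scores, it is known that smoothness of the scores can replace smoothness of the copula \cite{rwz}. Our scores concentrate on shrinking cubes and have exploding derivatives. They can still be handled because uniform margins force a cube of side $h$ to have mass at most $h$. That ranks change the limit law of tail dependence estimators is also known \cite{ss}. For directly observed data, weighted uniform rates are studied in \cite{gkz}, and confidence bands in \cite{gn2}, \cite{bull} and \cite{cck14}. Our bootstrap follows the last of these papers.

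Section 2 describes the wavelet bases and the estimators. Section 3 contains the main results, with comments. Appendix A collects the tools from empirical process theory, and Appendix B proves Propositions \ref{p1} and \ref{p2}.

\section{Wavelet bases and estimation procedure}

The letters $a,A$ denote positive constants that may change from line to line. They do not depend on $n$ or $j$. They depend on the copula only in arguments that assume something about it. We write $|\cdot|$ for the maximum norm and $\partial_m$ for the $m$-th partial derivative.

Put $h=2^{-j}$. Let $h^{-1/2}\varphi_1,\ldots,h^{-1/2}\varphi_{2^j}$ be the scaling functions of level $j$ on $[0,1]$ constructed in \cite{cdv} from a Daubechies father wavelet $\phi$ of class $C^2$. They are orthonormal, and their span contains the affine functions. For some constant $L\ge1$,
\[
\varphi_l(x)=0\ \text{ if }|x-lh|\ge Lh,\qquad \|\varphi_l^{(r)}\|_\infty\le Lh^{-r}\quad(r=0,1,2),
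\]
and $\varphi_l(x)=\phi(x/h-l)$ when $L\le l\le2^j-L$.

For $k\in\{1,\ldots,2^j\}^d$ and $u,v\in[0,1]^d$, set
\[
\varphi_k(v)=\prod_{m=1}^d\varphi_{k_m}(v_m),\qquad K_u(v)=\sum_k\varphi_k(u)\varphi_k(v).
\]
For every $f$ in the span of the $\varphi_k$,
\begin{equation}\label{rep}
f=h^{-d}\int f(u)K_u\,du .
\end{equation}
Moreover,
\begin{equation}\label{frame}
\sum_k\varphi_k^2(u)\asymp1,\qquad \Big\|\sum_kx_k\varphi_k\Big\|_\infty\asymp\max_k|x_k|.
\end{equation}
The upper bounds come from the supports. The lower bounds come from $\int K_u=h^d$ and orthonormality.

Let $X_i=(X_{i1},\ldots,X_{id})$, $i\ge1$, be independent copies of the vector, and $U_i$ the corresponding copies of $U$. Let $\hat U_{im}$ be the rank of $X_{im}$ among $X_{1m},\ldots,X_{nm}$, divided by $n$. We write $P$ for the law of $U$, $\|\cdot\|$ for the norm of $L_2(P)$, $P_n$ for the empirical measure of $U_1,\ldots,U_n$, and $\G_n=\sqrt n(P_n-P)$. The rank-based estimator, the oracle estimator and their target are
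\[
\hat c_j(u)=\frac{2^{dj}}n\sum_{i=1}^nK_u(\hat U_i),\qquad \tilde c_j(u)=2^{dj}P_nK_u,\qquad c_j(u)=2^{dj}PK_u .
\]
Thus $c_j$ is the wavelet projection of $c$. It is defined even when $C$ has no density.

Let $\pi_k$ be the $P$-mass of the dyadic cube $I_k=\prod_m((k_m-1)h,k_mh]$, and let $\pi_{(1)}\ge\pi_{(2)}\ge\cdots$ be these masses in decreasing order. We measure the mass near $u$ by
\[
p(u)=h^d+P\chi_u,\qquad \chi_u(v)=e^{-|v-u|/h}.
\]
Since the margins are uniform, $h^d\le\pi_{(1)}\le h$. Hence
\begin{equation}\label{mass}
h^d\le p(u)\le A\pi_{(1)}\le Ah,\qquad p(u)\le e^{|u-u'|/h}p(u').
\end{equation}
The derivatives of order $r\le2$ of $K_u$ are bounded by $Ah^{-r}\chi_u$, and those of $\varphi_k$ by $Ah^{-r}\chi_{kh}$.

For a function $f$ of class $C^1$, define
\[
W_mf(t)=\int\partial_mf(v)\,\big(\1\{t\le v_m\}-v_m\big)\,dP(v),\qquad Wf(v)=\sum_{m=1}^dW_mf(v_m),
\]
and $\Psi f=f-Pf+Wf$. We shall work with three families of centered functions:
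\[
\bar K_u=K_u-PK_u,\qquad w_u=WK_u,\qquad \psi_u=\bar K_u+w_u .
\]
By \eqref{mass}, whatever the copula,
\begin{equation}\label{bdd}
\|\bar K_u\|^2\le Ap(u),\qquad \|w_u\|_\infty\le Ap(u)/h\le A .
\end{equation}

Finally, the rank-based version of $\psi_u(U_i)$ is
\[
\hat\psi_{u,i}=K_u(\hat U_i)-h^d\hat c_j(u)+\frac1n\sum_{i'=1}^n\sum_{m=1}^d\partial_mK_u(\hat U_{i'})\big(\1\{\hat U_{im}\le\hat U_{i'm}\}-\hat U_{i'm}\big).
\]
With $\hat p(u)=h^d+n^{-1}\sum_i\chi_u(\hat U_i)$, we put
\[
s^2(u)=\|\psi_u\|^2+\frac{p(u)}{\log n},\qquad \hat s^2(u)=\frac1n\sum_{i=1}^n\hat\psi_{u,i}^2+\frac{\hat p(u)}{\log n}.
\]

\section{Asymptotic behaviour of the estimator}

From now on $j=j_n$. As in \cite{sm}, we write
\[
\hat c_j-c=(\hat c_j-\tilde c_j)+(\tilde c_j-c_j)+(c_j-c)=:R_n+D_n+B_n .
\]
The bias $B_n$ is deterministic. We study $R_n$, $D_n$ and their sum under two hypotheses, neither of which involves the copula.
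\begin{itemize}
\item[(H.1)] The basis is that of Section 2, with $\phi$ of class $C^2$.
\item[(H.2)] The sequence $j_n$ is nondecreasing and tends to infinity. For some $\eta\in(0,1)$ and all large $n$, $\ 2^{\max(d,3)j_n}\le n^{1-\eta}$.
\end{itemize}
Both are assumed in all the statements below. We put $\gamma=\eta/20$.

\begin{remark}{\rm
Daubechies wavelets with at least six vanishing moments satisfy (H.1). For $d\ge3$, (H.2) is weaker than the conditions on $j_n$ in \cite{sm}, and it allows the levels $2^j\asymp(n/\log n)^{1/(2t+d)}$ for all $t>0$. For $d=2$ it allows them for $t>1/2$, as does \cite{sm}.}
\end{remark}

The first proposition linearizes the estimator. Its remainder is small compared with the local noise level $\sqrt{p(u)/n}$, at every point and for every copula.

\begin{proposition}\label{p1}
For every copula, the following bounds hold for all $u,u'\in[0,1]^d$, with probability at least $1-An^{-2}$:
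\begin{equation}\label{lin}
\big|h^dR_n(u)-P_nw_u\big|\le A\frac{\log n}n\Big(\frac{p(u)}{h^2}+\frac{\sqrt{p(u)}}h\Big)\le A\frac{\log n}{\sqrt{nh^3}}\sqrt{\frac{p(u)}n},
\end{equation}
\begin{equation}\label{var}
\frac{\big|n^{-1}\sum_i\hat\psi_{u,i}\hat\psi_{u',i}-P(\psi_u\psi_{u'})\big|}{s(u)s(u')}+\Big|\frac{\hat s(u)}{s(u)}-1\Big|\le An^{-\eta/4}.
\end{equation}
\end{proposition}
\pf See Appendix B.

\begin{remark}{\rm
The exponent $3$ in (H.2) cannot be lowered. Take $d=2$, $C(u)=(\min(u_1,u_2)+u_1u_2)/2$, $kh=(1/2,1/2)$ and $h\asymp n^{-\beta}$ with $1/3<\beta<1/2$. Then $P\partial_m\varphi_k=0$, and the linear term $P_n\Psi\varphi_k$ is $O_P(\sqrt{h/n})=o_P(1/(nh))$. On the other hand, $hP_n\partial_m\partial_{m'}\varphi_k$ tends in probability to $-\frac12\int\phi'^2$ if $m=m'$, and to $\frac12\int\phi'^2$ otherwise. Keeping the quadratic Taylor term in the proof of \eqref{lin} gives
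\[
nh\Big(\frac1n\sum_i\varphi_k(\hat U_i)-P\varphi_k\Big)\ \Longrightarrow\ -\frac{\xi^2}4\int\phi'^2 ,
\]
where $\xi\sim N(0,1/4)$ is the limit of $\G_n(\1\{v_1\le\frac12\}-\1\{v_2\le\frac12\})$. The limit is no longer Gaussian.}
\end{remark}

Let $\G$ be the centered Gaussian process with the covariance of $\G_n$. For each of the families $f\in\{\bar K,w,\psi\}$, put
\[
\sigma(f)=\sup_u\|f_u\|,\qquad Z(f)=\sup_u|\G f_u| .
\]
Let $Q_n(f)$ be the quantile of order $1-1/\log n$ of $Z(f)$. Our rates are the deterministic numbers
\[
\Gamma_n(f)=\frac{2^{dj}\,Q_n(f)}{\sqrt n}.
\]
Let $\bar\Phi$ be the standard normal tail, and define $z_n\sim\sqrt{2\log\log n}$ by $\bar\Phi(z_n)=1/\log n$. Gaussian isoperimetry (Appendix A) gives
\begin{equation}\label{quant}
\sigma(f)z_n\le Q_n(f)\le\sigma(f)z_n+2\E Z(f),\qquad Q_n(f)\asymp\sigma(f)z_n+\E Z(f).
\end{equation}

\begin{proposition}\label{p2}
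Let $C$ be any copula and $f\in\{\bar K,w,\psi\}$.

(i) Put $\rho_n=\sqrt{\pi_{(1)}}/\log n$. For every $\varepsilon>0$, almost surely,
\begin{align*}
\sup_u|\G_nf_u|&\le(1+\varepsilon)Q_n(f)+\rho_n\quad\text{for all large }n,\\
\sup_u|\G_nf_u|&\ge(1-\varepsilon)Q_n(f)-\rho_n\quad\text{for infinitely many }n.
\end{align*}

(ii) Put $\Lambda=\max_r\pi_{(r)}\log(1+r)$. If $\|f_u\|^2\le\theta p(u)$ for all $u$, then $\sigma(f)\le A\sqrt{\theta\pi_{(1)}}$ and $\E Z(f)\le A\sqrt{\theta\Lambda}$. Moreover, $\sigma(\bar K)\asymp\sqrt{\pi_{(1)}}$ and $\E Z(\bar K)\asymp\sqrt\Lambda$.
\end{proposition}
\pf See Appendix B.\medskip

We can now state the exact rates.

\begin{theorem}\label{t1}
Let $C$ be any copula, and put $\delta_n=\Gamma_n(\bar K)/\log n$. Almost surely,
\[
\limsup_{n\to\infty}\frac{\|\hat c_j-c_j\|_\infty\vee\delta_n}{\Gamma_n(\psi)\vee\delta_n}
=\limsup_{n\to\infty}\frac{\|R_n\|_\infty\vee\delta_n}{\Gamma_n(w)\vee\delta_n}
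=\limsup_{n\to\infty}\frac{\|D_n\|_\infty}{\Gamma_n(\bar K)}=1 .
\]
The oracle rate satisfies
\begin{equation}\label{oracle}
\Gamma_n(\bar K)\asymp2^{dj}\sqrt{\frac{\max_r\pi_{(r)}\log(r\log n)}n}.
\end{equation}
If $\pi_{(1)}=o(2^{-j})$, then $\limsup_n\|\hat c_j-c_j\|_\infty/\Gamma_n(\psi)=1$ almost surely.
\end{theorem}

\pf Relation \eqref{oracle} follows from \eqref{quant} and Proposition \ref{p2}(ii). It shows that $2^{dj}\rho_n/\sqrt n=o(\delta_n)$. We have $D_n(u)=2^{dj}P_n\bar K_u$. By \eqref{lin} and the Borel--Cantelli lemma, almost surely and uniformly in $u$,
\[
R_n(u)=2^{dj}P_nw_u+o(\delta_n),\qquad \hat c_j(u)-c_j(u)=2^{dj}P_n\psi_u+o(\delta_n).
\]
The three limits now follow from Proposition \ref{p2}(i).

For the last assertion we need a lower bound on $\sigma(\psi)$. By \eqref{frame}, for each cube $I_l$ there is an index $k$ with
\begin{equation}\label{near}
|k-l|\le L+1,\qquad P\varphi_k^2\ge a\pi_l .
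\end{equation}
Since $P|\varphi_k|\le Ap(lh)$ and $\|W\varphi_k\|_\infty\le Ap(lh)/h$, we get $P(\varphi_k\Psi\varphi_k)\ge a\pi_l-Ap(lh)^2/h$. Also $\|\varphi_k\|^2\le Ap(lh)$, and $\|\Psi\varphi_k\|\le A\sigma(\psi)$ by \eqref{rep}. The Cauchy--Schwarz inequality yields
\begin{equation}\label{nondeg}
A\sigma(\psi)\sqrt{p(lh)}\ \ge\ a\pi_l-Ap(lh)^2/h .
\end{equation}
If $\pi_{(1)}=o(h)$, the heaviest cube gives $\sigma(\psi)\ge a\sqrt{\pi_{(1)}}$. As $Q_n(\bar K)\le A\sqrt{\pi_{(1)}\log n}$, it follows that $\delta_n=o(\Gamma_n(\psi))$. \qed

\begin{remark}{\rm
Formula \eqref{oracle} passes from a law of the logarithm, when many cubes have nearly maximal mass, to a law of the iterated logarithm, when few do. Some truncation is needed in a statement about all copulas, because $\Gamma_n(\psi)=0$ for the comonotone copula.}
\end{remark}

After studentization, the limit no longer depends on the density. Put
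\[
T_n=\sup_{u\in[0,1]^d}\frac{\sqrt n\,|\hat c_j(u)-c_j(u)|}{2^{dj}\hat s(u)},\qquad
T_n^*=\sup_{u\in[0,1]^d}\frac{|\sum_i\xi_i\hat\psi_{u,i}|}{\sqrt n\,\hat s(u)},
\]
where the $\xi_i$ are independent standard normal variables, independent of the data. Let $\hat F$ be the distribution function of $T_n^*$ given the data. For $\alpha\in(0,1)$, let $\hat z=\inf\{t\ge1:\hat F(t)\ge1-\alpha\}$. The event $\{T_n\le\hat z\}$ says that $c_j$ lies everywhere in the band $\hat c_j\pm\hat z\,2^{dj}\hat s/\sqrt n$, which depends on the ranks only.

\begin{theorem}\label{t2}
(i) Suppose that $j_n/\log\log n\to\infty$. For every copula having a density,
\[
\lim_{n\to\infty}\frac{T_n}{\sqrt{2dj_n\log2}}=1\qquad\text{almost surely}.
\]
For every other copula, the upper limit is at most $1$.

(ii) With the infimum taken over all copulas and all continuous margins,
\[
\inf\PP(T_n\le\hat z)\ge1-\alpha-O(n^{-\gamma/2}).
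\]
For every copula having a density, $\PP(T_n\le\hat z)=1-\alpha+O(n^{-\gamma/2})$.
\end{theorem}

\pf Put $N=2^{dj}$, $g_u=\psi_u/s(u)$ and $Z=\sup_u|\G g_u|$, and let $F$ be the distribution function of $Z$. By \eqref{mass} and \eqref{bdd}, $\|g_u\|\le1$ and $\|g_u\|_\infty\le n^{1/2-\eta/3}$ for large $n$.

\emph{Step 1: a maximal inequality.} When $u$ ranges over one dyadic cube, $g_u$ stays in the span of a bounded number of functions $\Psi\varphi_k$. It stays in the unit ball of this space for the norm $\|g\|\vee n^{\eta/3-1/2}\|g\|_\infty$. The supremum of a linear form over this ball is at most $1+\varepsilon$ times its maximum over a finite net, whose size depends only on $\varepsilon$ and the dimension. Bernstein's inequality therefore gives, for $M\asymp n$, $0<x\le10\log n$ and large $n$,
\begin{equation}\label{maxi}
\PP\Big(\max_{l\le M}\sup_u\Big|\sum_{i\le l}g_u(U_i)\Big|>(1+2\varepsilon)\sqrt{2Mx}\Big)\le A_\varepsilon Ne^{-x}.
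\end{equation}
Taking $x=3\log n$ and using Proposition \ref{p1}, we obtain
\begin{equation}\label{Tn}
\PP\Big(\big|T_n-\sup_u|\G_ng_u|\big|>n^{-\gamma}\Big)\le An^{-2}.
\end{equation}

\emph{Step 2: a lower bound for $Z$ when $c$ exists.} By Lebesgue's differentiation theorem, $h^{-d}\int|c(v)-c(u)|\chi_u(v)\,dv\to0$ for almost every $u$. By Egorov's theorem, the convergence is uniform on some compact set $E\subset(0,1)^d$ of positive measure on which $a\le c\le A$. Uniformly in $u\in E$, we then have $p(u)\asymp PK_u^2\asymp h^d$ and $|PK_u|\le Ah^d$. Furthermore,
\[
P\partial_mK_u=\int\partial_mK_u(v)\,(c(v)-c(u))\,dv=o(h^{d-1}).
\]
Up to an additive constant, $W_mK_u(t)$ equals $P\partial_mK_u$ or $0$ when $|t-u_m|>2Lh$, and it is $O(h^{d-1})$ otherwise. Hence $\|w_u\|=o(h^{d-1})=o(h^{d/2})$. It follows that $g_u$ is within $o(1)$ of $K_u/\|K_u\|$ in $L_2(P)$.

Choose at least $aN$ points of $E$ at mutual distance greater than $4Lh$. The corresponding functions $K_u/\|K_u\|$ are orthonormal. The Sudakov--Fernique inequality gives $\E Z\ge(1-o(1))\sqrt{2\log N}$. By Gaussian concentration, for large $n$,
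\begin{equation}\label{low}
F\big((1-\varepsilon)\sqrt{2\log N}\big)\le N^{-\varepsilon^2/2}.
\end{equation}

\emph{Step 3: proof of (i).} We use the blocks $[n_i,n_{i+1})$ of Appendix A. Within a block, $j$ is constant and $s(u)$ changes by a factor $1+o(1)$, uniformly in $u$. Since $j_n/\log\log n\to\infty$, every negative power of $N$ is summable along $(n_i)$.

Apply \eqref{maxi} with $M=n_{i+1}$ and $x=(1+\varepsilon)\log N$. Together with \eqref{Tn} and the Borel--Cantelli lemma, this gives $\limsup T_n/\sqrt{2\log N}\le1+A\varepsilon$.

If $c$ exists, \eqref{low} and Lemma A.1 show that $\sup_u|\G_{n_i}g_u|\ge(1-2\varepsilon)\sqrt{2\log N}$ for all large $i$, almost surely. By \eqref{maxi} with $M=\lceil2\varepsilon n_i\rceil$, the observations added within the block change the sums by at most $A\sqrt{\varepsilon n_i\log N}$. Hence $\liminf T_n/\sqrt{2\log N}\ge1-A\sqrt\varepsilon$. Let $\varepsilon\to0$.

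\emph{Step 4: proof of (ii).} As in the proof of Lemma A.1, we may replace all suprema by maxima over a grid of $n^A$ points. The grid points with $\|g_u\|\le1/\log n$ contribute more than $1/2$ to $Z$ with probability at most $1/n$. Nazarov's inequality, applied to the other points, gives
\[
\sup_{t\ge1}\big[F(t+An^{-\gamma})-F(t-An^{-\gamma})\big]\le An^{-\gamma}(\log n)^{3/2}.
\]
Put $\rho=n^{-\gamma/2}$. By \eqref{Tn} and Lemma A.1, $\sup_{t\ge1}|\PP(T_n\le t)-F(t)|\le\rho$ for large $n$. By \eqref{var} and the comparison inequality \eqref{comp}, $\sup_{t\ge1}|\hat F(t)-F(t)|\le\rho$ outside an event of probability $An^{-2}$. Outside this event $z_-\le\hat z\le z_+$, where
\[
z_\pm=\inf\{t\ge1:F(t)\ge1-\alpha\pm\rho\}.
\]
Thus $\PP(T_n\le\hat z)\ge1-\alpha-3\rho$ for all $n$ beyond a threshold that does not depend on the copula.

If $c$ exists, then $F(1)\to0$ by \eqref{low}, and $F$ is continuous. Therefore $F(z_+)=1-\alpha+\rho$ and $\PP(T_n\le\hat z)\le1-\alpha+3\rho$ for large $n$. \qed

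We turn to the second question. We say that \emph{the ranks are negligible for $C$} if
\[
R_n(u_n)=o_P\big(2^{dj}\sqrt{p(u_n)/n}\big)
\]
for every sequence $(j_n)$ satisfying (H.2) and every sequence of points $u_n\in[0,1]^d$. Up to a constant, the normalization bounds the standard deviation of the oracle estimator at $u_n$. For bounded $c$ it is of order $\sqrt{2^{dj}/n}$. Define
\[
b_m(u)=P\partial_mK_u,\qquad \nu(u)={\rm Var}_P\Big(\sum_{m=1}^db_m(u)\1\{v_m\le u_m\}\Big).
\]

\begin{theorem}\label{t3}
The ranks are negligible for $C$ if and only if, as $j\to\infty$,
\begin{equation}\label{crit}
2^j\pi_{(1)}\to0\qquad\text{and}\qquad\sup_u\frac{\nu(u)}{p(u)}\to0 .
\end{equation}
In that case, almost surely, $\|R_n\|_\infty=o(\Gamma_n(\bar K))$ and $\limsup_n\|\hat c_j-c_j\|_\infty/\Gamma_n(\bar K)=1$.
\end{theorem}

\pf We first note that negligibility is equivalent to
\begin{equation}\label{wsmall}
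\sup_u\|w_u\|^2/p(u)\to0 .
\end{equation}
Sufficiency follows from \eqref{lin} and Chebyshev's inequality. For necessity, take a sequence $(j_n)$ that visits all large integers, and suppose that $\|w_{u_n}\|^2\ge ap(u_n)$ along a subsequence. Since $w_{u_n}$ is bounded and $np(u_n)\to\infty$, Lindeberg's theorem shows that $\G_nw_{u_n}/\|w_{u_n}\|$ is asymptotically standard normal along it. By \eqref{lin}, the ranks are not negligible.

Under \eqref{wsmall}, Proposition \ref{p2}(ii) and \eqref{quant} give $\Gamma_n(w)=o(\Gamma_n(\bar K))$. The almost sure statements then follow from Theorem \ref{t1}.

Up to an additive constant, $W_mK_u(t)-b_m(u)\1\{t\le u_m\}$ vanishes for $|t-u_m|>2Lh$ and is bounded by $Ap(u)/h$. Therefore
\begin{equation}\label{split}
\big|\,\|w_u\|-\sqrt{\nu(u)}\,\big|\le Ap(u)/\sqrt h .
\end{equation}
If $\pi_{(1)}=o(h)$, the right-hand side is $o(\sqrt{p(u)})$, so \eqref{wsmall} is equivalent to the second condition in \eqref{crit}. It remains to show that \eqref{wsmall} forces $\pi_{(1)}=o(h)$. This follows from the inequality
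\begin{equation}\label{heavy}
\sigma(w)\ge a\,\delta^{d+1/2}\sqrt h,\qquad\delta=\pi_{(1)}/h,
\end{equation}
which we now prove for every copula.

Let $I=J_1\times\cdots\times J_d$ be the heaviest cube, and $x$ its center. Let $\Pi$ be the projection onto the univariate scaling functions of level $j$. For $R\ge1$, define $f(v)=\prod_mf_m(v_m)$, where
\[
f_1=\Pi\Big[\frac{\cdot-x_1}h\,\1\{|\cdot-x_1|\le(2L+1)h\}\Big],\qquad f_m=\Pi\zeta_m,\quad\zeta_m=\Big(1-\frac{|\cdot-x_m|}{Rh}\Big)_+\quad(m\ge2).
\]
The operator $\Pi$ is local and reproduces affine functions. So $f_1$ is bounded, is supported by an interval of length $Ah$, and satisfies $f_1'=1/h$ on $J_1$. For $m\ge2$ we have $|f_m-\zeta_m|\le A/R$ and $|f_m'|\le A/(Rh)$. In particular, $\|W_mf\|_\infty\le P|\partial_mf|\le A/R$ for $m\ge2$.

We test $Wf$ against $G'(v_1)$, where $G(t)=\min\{h,\,4\,{\rm dist}(t,\R\setminus J_1)/\delta\}$. We have $\int|G'|=2h$ and $\int G'^2=8h/\delta$. Also $G(v_1)=h$ on a part of $I$ of mass at least $\delta h/2$. The product $\prod_{m\ge2}f_m$ is at least $1-A/R$ on $I$, and at least $-A/R$ everywhere. By Fubini's theorem,
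\[
\int_0^1W_1f(t)\,G'(t)\,dt=\int\partial_1f(v)\,G(v_1)\,dP(v)\ge\frac{\delta h}2-\frac{Ah}R .
\]
The terms $m\ge2$ contribute at most $Ah/R$ in absolute value to $P(Wf\cdot G')$. If $R$ is a large multiple of $1/\delta$, we get $P(Wf\cdot G')\ge\delta h/4$, and so $\|Wf\|\ge a\delta^{3/2}\sqrt h$. Finally, \eqref{rep} gives $\|Wf\|\le h^{-d}\sigma(w)\int|f(u)|\,du\le AR^{d-1}\sigma(w)$. This proves \eqref{heavy}. \qed

We apply the criterion in two settings. The first involves no smoothness.

\begin{theorem}\label{t4}
(i) The ranks are negligible if $d\ge3$ and $c\in L_{d/(d-2)}$. They are also negligible if $d=2$ and $c$ is continuous on $[0,1]^2$.

(ii) Let $1\le q<d/(d-2)$, where the bound is read as $\infty$ for $d=2$. There exist a copula density $c\in L_q$ and $\beta>0$ such that, almost surely,
\[
\limsup_{n\to\infty}\frac{\|\hat c_j-c_j\|_\infty}{2^{\beta j}\,\Gamma_n(\bar K)}=\infty .
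\]
\end{theorem}

\pf Write $\bar t=\min(t,1-t)$. We always have
\begin{equation}\label{nu}
\nu(u)\le d\sum_m\bar u_m\,b_m(u)^2,\qquad|b_m(u)|\le Ap(u)/h .
\end{equation}

(i) For $d\ge3$, H\"older's inequality gives $\pi_k\le h^2\|c\1_{I_k}\|_{d/(d-2)}$, which is $o(h^2)$ uniformly in $k$. Hence $\nu(u)/p(u)\le A\pi_{(1)}/h^2\to0$. For $d=2$ we have $p\asymp h^2$. If $\bar u_m>2Lh$, then $b_m(u)=\int\partial_mK_u\,(c-c(u))=o(h)$ uniformly. Otherwise $\bar u_mb_m(u)^2\le Ah^3$. In both cases \eqref{crit} holds.

(ii) Choose $\kappa$ with $d-2<\kappa<\min(d-1,d/q)$. Let $g(v)=|v-x|_2^{-\kappa}$, where $x$ is the center of $[0,1]^d$ and $|\cdot|_2$ is the Euclidean norm. The one-dimensional margins $g_m$ of $g$ are bounded, because $\kappa<d-1$. So for small $\theta>0$,
\[
c(v)=1+\theta\Big(g(v)-\sum_mg_m(v_m)+(d-1)\int g\Big)
\]
is a copula density. It satisfies $c\ge1/2$, $c\in L_q$ and $\pi_{(1)}\le Ah^{d-\kappa}=o(h)$.

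Fix $l\in\mathbb Z^d$ and take $kh=x+lh$. With $\phi^{\otimes}(y)=\prod_m\phi(y_m)$,
\[
P\partial_1\varphi_k=\theta h^{d-1-\kappa}\int\partial_1\phi^{\otimes}(y-l)\,|y|_2^{-\kappa}\,dy+O(h^{d-1}).
\]
For $l=(l_1,0,\ldots,0)$ and $l_1\to\infty$, an integration by parts shows that the integral is equivalent to $\kappa l_1^{-\kappa-1}$. We fix an $l$ for which it is nonzero.

By \eqref{rep}, some $u$ with $|u-x|\le Ah$ satisfies $|b_1(u)|\ge ah^{d-1-\kappa}$. Since $c\ge1/2$, the covariance matrix of the indicators $\1\{v_m\le u_m\}$ is uniformly nonsingular for $u$ near $x$. Hence $\sqrt{\nu(u)}\ge ah^{d-1-\kappa}$. This is of larger order than $\sqrt{\pi_{(1)}}$, because $\kappa>d-2$. By \eqref{bdd} and \eqref{split}, $\sigma(\psi)\ge ah^{d-1-\kappa}$. Then \eqref{quant} and \eqref{oracle} give
\[
\Gamma_n(\psi)/\Gamma_n(\bar K)\ge a\,2^{j(\kappa-d+2)/2}/\sqrt j .
\]
The last part of Theorem \ref{t1} completes the proof, for any $\beta<(\kappa-d+2)/2$. \qed

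The second setting is designed for the parametric families. It uses the following condition.
\begin{itemize}
\item[(H.3)] The density $c$ is positive and of class $C^1$ on $(0,1)^d$. For some $q>2$, for each $m$ and for almost every $v_m$,
\[
\int\big|v_m(1-v_m)\,\partial_m\log c(v)\big|^q\,c(v)\,dv_{-m}\le A ,
\]
where the integral is over the coordinates other than $v_m$.
\end{itemize}
For a vertex $e\in\{0,1\}^d$, put $\lambda_e(t)=\PP(|U-e|\le t)/t$. Its limit at $0$, when it exists, is the tail dependence coefficient at $e$.

\begin{theorem}\label{t5}
Assume (H.3).

(i) The ranks are negligible if and only if $\lambda_e(t)\to0$ as $t\to0$, for every vertex $e$.

(ii) Suppose that $\liminf_{t\to0}\lambda_e(t)>0$ for some vertex $e$. Then $\sigma(\psi)\asymp\sigma(\bar K)\asymp\sigma(w)\asymp2^{-j/2}$, and
\[
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\ \frac{\|\hat c_j-c_j\|_\infty}{2^{dj}\sigma(\psi)}=1\qquad\text{almost surely}.
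\]
The same relation holds for $D_n$ with $\sigma(\bar K)$, and for $R_n$ with $\sigma(w)$.
\end{theorem}

\pf If $\bar u_m\ge4Lh$, an integration by parts and H\"older's inequality give
\[
|b_m(u)|=|P(K_u\,\partial_m\log c)|\le A\,p(u)^{1-1/q}\,h^{1/q}/\bar u_m .
\]
For $\bar u_m<4Lh$ we use the second bound in \eqref{nu}. Altogether,
\begin{equation}\label{nusmooth}
\nu(u)\le Ap(u)\,\big(p(u)/h\big)^{1-2/q}.
\end{equation}
Thus \eqref{crit} reduces to $\pi_{(1)}=o(h)$. By \eqref{split}, we also have $\|w_u\|^2\le Ap(u)$.

Next we locate the heavy cubes. Let $I=J_1\times\cdots\times J_d$ have mass at least $\delta h$, and fix $m$. Let $H(t)$ be the integral of $c$ over $\prod_{m'\ne m}J_{m'}$ when $v_m=t$. Then $H(t_0)\ge\delta$ for some $t_0\in J_m\cap(0,1)$. By (H.3), $|H(t)-H(t_0)|\le A|\int_{t_0}^tdy/\bar y|$. Hence $H\ge\delta/2$ on an interval of length $a\delta\,\bar t_0$. But $\int_0^1H\le h$, since the other margins are uniform. So $\bar t_0\le Ah/\delta^2$. As $m$ was arbitrary,
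\begin{equation}\label{corner}
\text{a cube of mass at least $\delta h$ lies within distance $Ah/\delta^2$ of a vertex.}
\end{equation}

(i) By \eqref{corner}, if $\pi_{(1)}\ge\delta h$ for infinitely many $j$, then some $\lambda_e(t)$ does not tend to $0$. Conversely, $\lambda_e(t)\le2\pi_{(1)}/h$ for $h/2<t\le h$. Theorem \ref{t3} gives the claim.

(ii) By \eqref{corner}, $\pi_{(r)}\le Ahr^{-1/(2d)}$, so $\Lambda\le Ah$. Proposition \ref{p2}(ii) gives $\sigma(f)+\E Z(f)\le A\sqrt h$ for the three families. It is enough to show that $\sigma(f)\ge a\sqrt h$. Indeed, \eqref{quant} then gives $Q_n(f)\sim\sigma(f)\sqrt{2\log\log n}$ and $\delta_n=o(\Gamma_n(f))$, and Theorem \ref{t1} applies.

The cube at the vertex $e$ shows that $\pi_{(1)}\ge ah$. This settles the case of $\bar K$ by Proposition \ref{p2}(ii), and that of $w$ by \eqref{heavy}.

For $\psi$, let $\lambda>0$ be such that $\lambda_e(t)\ge\lambda$ for small $t$. Fix a large $R$, and let $h$ be small. As $\lambda_e\le1$, the set $\{Rh<|v-e|\le2Rh/\lambda\}$ has mass at least $Rh$. It therefore meets a cube $I_{l_0}$ with $\pi_{l_0}\ge aR^{1-d}h$. Choose $l$ to maximize $\pi_le^{-|l-l_0|/2}$. Then
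\[
\pi_l\ge\pi_{l_0},\qquad|l-l_0|\le A\log R,\qquad\pi_{l'}\le e^{|l'-l|/2}\pi_l\quad\text{for all }l'.
\]
The first and third relations give $p(lh)\le A\pi_l$. The second, with \eqref{corner}, gives $\pi_l\le Ah/\sqrt R$. These constants do not depend on $R$. For $R$ large enough, \eqref{nondeg} yields $\sigma(\psi)^2\ge a\pi_l\ge aR^{1-d}h$. \qed

\begin{remark}{\rm
Condition (H.3) holds for the following families.
\begin{itemize}
\item \emph{Gaussian}, with a nonsingular correlation matrix $\Sigma$. In normal scores $x$, we have $\partial_{x_m}\log c=x_m-(\Sigma^{-1}x)_m$. Given $x_m$, this is a centered normal variable of constant variance. Moreover $v_m(1-v_m)\,dx_m/dv_m$ is bounded.
\item \emph{Student}, with nonsingular $\Sigma$. In Student scores, $|\partial_{x_m}\log c|\le A/(1+|x_m|)$ and $v_m(1-v_m)\,dx_m/dv_m\le A(1+|x_m|)$.
\item \emph{Clayton}, with $\theta>0$. Here $v_m\partial_m\log c=-(1+\theta)+(1+d\theta)v_m^{-\theta}/(\sum_lv_l^{-\theta}-d+1)$ is bounded.
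\item \emph{Bivariate Gumbel}, with $\theta>1$. For $x_m=-\log v_m$, the explicit density gives $|\partial_{x_m}\log c|\le A(1+1/x_m)$.
\end{itemize}
The first family is tail independent, so the ranks are negligible for it, although its density is unbounded unless $\Sigma$ is the identity. The other three fall under part (ii).}
\end{remark}

When the ranks increase the error, no other treatment of the unknown margins avoids the loss. This follows from Le Cam's two-point argument.

\begin{proposition}\label{p3}
Let $C$ be any copula, let $z>0$, and let $u=u_n$ satisfy $\|\psi_u\|^2\ge p(u)/\log n$. There are laws $P^\pm=P_{(n)}^\pm$ with continuous margins, with $\|dP^\pm/dP-1\|_\infty\to0$, and with the following property. If $c_j^\pm$ is the projection of the copula of $P^\pm$, then every estimator $\theta_n$ based on $n$ observations satisfies
\[
\liminf_{n\to\infty}\ \max_\pm\ \PP^\pm\Big(|\theta_n-c_j^\pm(u)|\ge z\,\frac{2^{dj}\|\psi_u\|}{\sqrt n}\Big)\ge\bar\Phi(z).
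\]
\end{proposition}

\pf Put $g=z(1+1/\log n)\psi_u/(\sqrt n\|\psi_u\|)$ and $dP^\pm=(1\pm g)\,dP$. By \eqref{bdd}, $\|g\|_\infty\to0$. The margins of $P^\pm$ are $F_m^\pm(t)=t\pm P(g\1\{v_m\le t\})$, and they are within $A/\sqrt n$ of the identity. Taylor's formula and the Cauchy--Schwarz inequality give
\[
h^dc_j^\pm(u)=P\big[(1\pm g)\,K_u\circ F^\pm\big]=PK_u\pm P(g\psi_u)+O\Big(\frac{p(u)}{nh^2}+\frac{\sqrt{p(u)}}{nh}\Big).
\]
The remainder is $o(\|\psi_u\|/(\sqrt n\log n))$. So for large $n$, the two targets differ by at least $2z\,2^{dj}\|\psi_u\|/\sqrt n$. Under $P^\pm$, the log-likelihood ratio $\sum_i\log\frac{1+g}{1-g}$ of the sample converges in law to $N(\pm2z^2,4z^2)$. Hence the two error probabilities of any test add up to at least $2\bar\Phi(z)-o(1)$. Apply this to the test that selects the target closer to $\theta_n$. \qed

\begin{remark}{\rm
Bounds on $\hat c_j-c$ follow by adding the bias. Let $j_n/\log\log n\to\infty$. If $c$ is merely bounded, \eqref{bdd} gives $s^2(u)\le Ah^d$, and Theorem \ref{t2} yields
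\[
\|\hat c_j-c\|_\infty=O\big(\sqrt{j2^{dj}/n}+\|B_n\|_\infty\big)\qquad\text{almost surely}.
\]
This is the bound of \cite{sm} without its $o(1)$ term. Under (H.3) we have $s^2(u)\le Ap(u)$. Then, almost surely for large $n$, $|\hat c_j(u)-c(u)|\le|B_n(u)|+A2^{dj}\sqrt{jp(u)/n}$ simultaneously for all $u\in(0,1)^d$.}
\end{remark}

\begin{remark}{\rm
Two limitations should be noted. The band of Theorem \ref{t2} covers $c_j$, and to cover $c$ one needs a bound on the bias, hence some assumption on $c$. Also, the proofs use the smoothness of $\phi$ and do not apply to the Haar basis.}
\end{remark}

\section*{Appendix A: Tools from empirical process theory}

\textbf{Bernstein's inequality (maximal version).} If $Y_1,\ldots,Y_M$ are independent and centered, with $|Y_i|\le b$ and $\sum_i\E Y_i^2\le V$, then
\[
\PP\Big(\max_{l\le M}\Big|\sum_{i\le l}Y_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).
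\]

\noindent\textbf{Dvoretzky--Kiefer--Wolfowitz inequality.} The empirical distribution function of $n$ real observations is at uniform distance more than $t$ from the true one with probability at most $2e^{-2nt^2}$.\medskip

\noindent\textbf{Decoupling \cite{dm}.} Let $(U_i')$ be an independent copy of $(U_i)$. There is a universal constant $A$ such that, for every measurable kernel $H$,
\[
\PP\Big(\Big|\sum_{i\ne i'}H(U_i,U_{i'})\Big|\ge t\Big)\le A\,\PP\Big(A\Big|\sum_{i\ne i'}H(U_i,U'_{i'})\Big|\ge t\Big).
\]

\noindent\textbf{Partial sums.} Let $S_l$ be the partial sums of i.i.d.\ vectors in a space with a seminorm $|\cdot|_*$. For $l\le M$, we have $\PP(|S_l|_*>t)\le3\PP(|S_M|_*>t/10)$ by \cite{ms}. Ottaviani's inequality \cite{lt} states that, if $\PP(|S_M-S_l|_*>t)\le1/2$ for $M_0\le l\le M$, then
\[
\PP\Big(\max_{M_0\le l\le M}|S_l|_*>x+t\Big)\le2\,\PP(|S_M|_*>x).
\]

\noindent\textbf{Gaussian suprema \cite{lt}.} Let $Z$ be the supremum of the absolute value of a bounded centered Gaussian process with maximal standard deviation $\sigma$. If $\PP(Z>x)\le\bar\Phi(z)$, then $\PP(Z>x+\sigma t)\le\bar\Phi(z+t)$ for all $t\ge0$. The median and the mean of $Z$ differ by at most $\sigma$, and $\PP(Z\le\E Z-\sigma t)\le e^{-t^2/2}$. We also use Sudakov's minoration and the Sudakov--Fernique inequality in their usual forms.

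Nazarov's inequality \cite[Lemma A.1]{cck17} concerns $D\ge2$ jointly Gaussian centered variables with standard deviations at least $b$. Their maximum falls in a given interval of length $\delta$ with probability at most $A\delta\sqrt{\log D}/b$.\medskip

\noindent\textbf{Gaussian approximation \cite[Theorems 3.1 and 3.2]{cck16}.} Let $Y_1,\ldots,Y_M$ be i.i.d.\ centered vectors in $\R^D$, $D\ge2$, with finite third moments. Let $Y$ be a centered Gaussian vector with the same covariance. For a Borel set $E\subset\R$, write $E^\delta$ for its $\delta$-neighbourhood. For every $\delta>0$,
\begin{multline}\label{cck}
\PP\Big(\max_r\frac1{\sqrt M}\sum_iY_{ir}\in E\Big)\le\PP\big(\max_rY_r\in E^{A\delta}\big)\\
+\frac{A\log^2D}{\delta^3\sqrt M}\Big(\max_r\E|Y_{1r}|^3+\mu(Y_1)+\mu(Y)\Big),
\end{multline}
where $\mu(V)=\E[\,|V|^3\1\{|V|>\delta\sqrt M/\log D\}]$. If $Y'$ is another centered Gaussian vector, whose covariance differs entrywise from that of $Y$ by at most $\epsilon$, then
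\begin{equation}\label{comp}
\PP\big(\max_rY'_r\in E\big)\le\PP\big(\max_rY_r\in E^\delta\big)+A\delta^{-1}\sqrt{\epsilon\log D}.
\end{equation}

\noindent\textbf{Lemma A.1.} \emph{Let $g_u$ be either $\psi_u/s(u)$ or $f_u/\tau$, where $f\in\{\bar K,w,\psi\}$ and $\tau=\sigma(f)\vee\sqrt{\pi_{(1)}}$. Let $M\asymp n$ and $Z=\sup_u|\G g_u|$. For large $n$, for all copulas and all $t$,}
\[
\PP(Z\le t-n^{-\gamma})-n^{-\gamma}\le\PP\Big(\sup_u|\G_Mg_u|\le t\Big)\le\PP(Z\le t+n^{-\gamma})+n^{-\gamma}.
\]
\pf Each $g_u$ is a linear combination of the same $2^{dj}\le n$ uniformly bounded functions. The coefficients are Lipschitz in $u$, with constant at most $n^A$. Replacing both suprema by maxima over a suitable grid of $n^A$ points therefore changes them by at most $1/n$, outside an event of probability $1/n$.

Apply \eqref{cck} to the variables $\pm g_u(U_i)$ on this grid, with $E$ a half-line and $\delta=an^{-\gamma}$. We have $\|g_u\|\le1$ and $\|g_u\|_\infty\le n^{1/2-\eta/3}$. Hence the third moments are at most $n^{1/2-\eta/3}$, while $\mu(Y_1)=0$ and $\mu(Y)\le1$ for large $n$. The error term is at most $An^{3\gamma-\eta/3}\log^2n=o(n^{-\gamma})$. \qed

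\noindent\textbf{Blocks.} Given $\varepsilon\in(0,1)$, let $n_1<n_2<\cdots$ list the integers $\lfloor(1+\varepsilon)^r\rfloor$ together with the times at which $j_n$ increases. Then $j_n$ is constant on $[n_i,n_{i+1})$, and $n_{i+1}-n_i\le2\varepsilon n_i$ for large $i$. By (H.2), $O(\log n)$ of these integers are below $n$. Hence $\log n_i\ge a_\varepsilon i$ for large $i$.

\section*{Appendix B: Proofs of Propositions \ref{p1} and \ref{p2}}

\subsection*{LINEARIZATION}

We prove \eqref{lin}. Each bound below that comes from the inequalities of Bernstein or of Dvoretzky, Kiefer and Wolfowitz fails with probability at most $n^{-b}$, where $b$ is as large as we wish if $A$ is large. Union bounds over polynomially many events are therefore harmless. Recall that $np(u)\ge nh^d\ge n^\eta$.

Put $\Delta_m(t)=P_n\1\{v_m\le t\}-t$. Almost surely, $\hat U_{im}=U_{im}+\Delta_m(U_{im})$. We may assume that
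\[
\Delta:=\max_m\|\Delta_m\|_\infty\le A\sqrt{\log n/n}\le h .
\]
By \eqref{mass}, and because $K_u$ is a bounded combination of boundedly many $\varphi_k$, it suffices to treat $f=\varphi_k$. Write $p=p(kh)$ and $\chi=\chi_{kh}$. Bernstein's inequality gives $P_n\chi\le Ap$. Since $\Delta\le h$, the second derivatives of $f$ on the segment $[U_i,\hat U_i]$ are at most $Ah^{-2}\chi(U_i)$. Taylor's formula yields
\[
\Big|\frac1n\sum_if(\hat U_i)-P_nf-\sum_mP_n(\Delta_m\,\partial_mf)\Big|\le A\frac{\Delta^2}{h^2}P_n\chi\le A\frac{p\log n}{nh^2}.
\]
By Fubini's theorem, $\sum_mP(\Delta_m\partial_mf)=P_nWf$. It remains to bound
\[
V=(P_n-P)(\Delta_m\partial_mf)=\frac1{n^2}\sum_{i,i'}H(U_i,U_{i'}),
\]
where $H(x,y)=\partial_mf(x)(\1\{y_m\le x_m\}-x_m)-W_mf(y_m)$.

The decoupled version of $V$ is $V'=(P_n-P)(\Delta_m'\partial_mf)$, where $\Delta_m'$ is built from an independent sample. Condition on that sample, and assume that $\|\Delta_m'\|_\infty\le A\sqrt{\log n/n}$. Bernstein's inequality gives
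\[
|V'|\le\frac Ah\sqrt{\frac{\log n}n}\Big(\sqrt{\frac{p\log n}n}+\frac{\log n}n\Big)\le A\frac{\sqrt p\,\log n}{nh}.
\]
In both $V$ and $V'$, the terms $i=i'$ contribute at most $n^{-1}(P_n+P)|\partial_mf|\le Ap/(nh)$. The decoupling inequality thus transfers the bound from $V'$ to $V$. This proves the first inequality in \eqref{lin}. The second follows from $p\le Ah$. \qed

\subsection*{ESTIMATION OF THE VARIANCE}

We prove \eqref{var}. We first show that, for all $u$,
\begin{equation}\label{psihat}
\Big(\frac1n\sum_i\big(\hat\psi_{u,i}-\psi_u(U_i)\big)^2\Big)^{1/2}\le A\sqrt{\frac{p(u)\log n}{nh^3}}.
\end{equation}
By linearity we may again replace $K_u$ by $f=\varphi_k$. We examine the three terms of $\hat\psi_{u,i}$ in turn.

For the first, $|f(\hat U_i)-f(U_i)|\le A(\Delta/h)\chi(U_i)$, whose quadratic mean is at most $A\Delta\sqrt p/h$. The second differs from $Pf$ by at most $A\Delta p/h+A\sqrt{p\log n/n}$.

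In the third, $\1\{\hat U_{im}\le\hat U_{i'm}\}=\1\{U_{im}\le U_{i'm}\}$. Replacing the remaining $\hat U_{i'}$ by $U_{i'}$ costs at most $A\Delta p/h^2$. Replacing the average over $i'$ by an integral then costs at most
\[
\sum_m\sup_t\big|(P_n-P)\big[\partial_mf(v)(\1\{t\le v_m\}-v_m)\big]\big|\le\frac Ah\sqrt{\frac{p\log n}n}.
\]
For $t$ a multiple of $1/n$ this is Bernstein's inequality. It extends to all $t$, because each interval between such points contains at most $A\log n$ of the $U_{im}$. Since $p\le Ah$, these bounds give \eqref{psihat}.

After division by $s(u)$, the right-hand side of \eqref{psihat} is at most $An^{-\eta/2}\log n$. Next, put $g_u=\psi_u/s(u)$, so that $\|g_u\|_\infty^2\le b:=Ah^{-d}\log n$. The product $g_ug_{u'}$ is bounded by $b$ and has variance at most $b$. Bernstein's inequality on a grid of polynomial size gives
\[
\sup_{u,u'}|(P_n-P)(g_ug_{u'})|\le An^{-\eta/2}\log n .
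\]
With the Cauchy--Schwarz inequality, this bounds the first term of \eqref{var}.

Finally, $\chi_u(\hat U_i)/\chi_u(U_i)$ lies between $e^{-\Delta/h}$ and $e^{\Delta/h}$, and $|(P_n-P)\chi_u|\le A\sqrt{p(u)\log n/n}$ for all $u$. Hence $|\hat p(u)/p(u)-1|\le An^{-\eta/4}$, and the bound on $\hat s/s$ follows. \qed

\subsection*{UPPER BOUND}

We prove the first inequality of Proposition \ref{p2}(i). Put $\tau=\sigma(f)\vee\sqrt{\pi_{(1)}}$. By \eqref{quant},
\begin{equation}\label{tau}
\tau n^{-\gamma}=o(Q_n(f))+o(\rho_n).
\end{equation}
At a level where $\sigma(f)=0$, both inequalities of the proposition are trivial. At any other level, $Z(f)$ is a nonzero seminorm of a Gaussian vector, so its law is continuous and $\PP(Z(f)>Q_n(f))=1/\log n$. Since $Q_n(f)\ge\sigma(f)z_n$, isoperimetry gives, for large $n$,
\begin{equation}\label{iso}
\PP\big(Z(f)>(1+\varepsilon)Q_n(f)\big)\le\bar\Phi((1+\varepsilon)z_n)\le(\log n)^{-1-\varepsilon}.
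\end{equation}

Consider the block $[n_i,n_{i+1})$, on which $Q_n(f)\ge Q:=Q_{n_i}(f)$. With the level of this block, let $|S_l|_*=\sup_u|\sum_{r\le l}f_u(U_r)|$. Put $\epsilon_i=\tau n_i^{-\gamma}$, $M=\lceil2\varepsilon n_i\rceil$ and $t=10\sqrt M(Q+\epsilon_i)$. For $l\le M$ and large $i$, Lemma A.1 gives
\[
\PP(|S_l|_*>t)\le3\,\PP(|S_M|_*>t/10)\le3\big(1/\log n_i+n_i^{-\gamma}\big)\le1/2 .
\]
By Ottaviani's inequality, Lemma A.1 and \eqref{iso},
\[
\PP\Big(\max_{n_i\le n<n_{i+1}}|S_n|_*>t+\sqrt{n_{i+1}}\big((1+\varepsilon)Q+\epsilon_i\big)\Big)\le2(\log n_i)^{-1-\varepsilon}+2n_i^{-\gamma}.
\]
The right-hand side is summable in $i$. So, almost surely for large $n$,
\[
\sup_u|\G_nf_u|\le(1+A\sqrt\varepsilon)\,Q_n(f)+A\tau n^{-\gamma}.
\]
Since $\varepsilon$ is arbitrary, \eqref{tau} completes the proof. \qed

\subsection*{LOWER BOUND}

We may assume that $\sigma(f)>0$ for all large $n$. Let now $n_i=R^i$, where $R$ is a large integer. Define $Q$, $\epsilon_i$ and $S_l$ as above, with the level $j_{n_i}$. The events
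\[
\big\{|S_{n_i}-S_{n_{i-1}}|_*>\sqrt{n_i-n_{i-1}}\,(Q-\epsilon_i)\big\}
\]
are independent. By Lemma A.1, their probabilities are at least $1/\log n_i-n_i^{-\gamma}$, and this series diverges. Hence infinitely many of them occur, almost surely.

By Lemma A.1 and \eqref{iso}, the probabilities $\PP(|S_{n_{i-1}}|_*>\sqrt{n_{i-1}}(2Q+\epsilon_i))$ are summable. Therefore, almost surely, for infinitely many $i$,
\[
\sup_u|\G_{n_i}f_u|\ge\big(\sqrt{1-1/R}-2/\sqrt R\big)Q-2\epsilon_i .
\]
Taking $R$ large and using \eqref{tau} finishes the proof of Proposition \ref{p2}(i). \qed

\subsection*{SIZE OF THE GAUSSIAN SUPREMA}

We prove Proposition \ref{p2}(ii). The upper bound on $\sigma(f)$ follows from \eqref{mass}. Write $f_u=\sum_k\varphi_k(u)f^{k}$, where $f^k$ is $\varphi_k-P\varphi_k$, $W\varphi_k$ or $\Psi\varphi_k$. By \eqref{frame}, $Z(f)\asymp\max_k|\G f^k|$. By \eqref{rep} and \eqref{mass}, $\|f^k\|^2\le A\theta p_k$, where $p_k=p(kh)$. A union bound over the $p_k$, arranged in decreasing order, gives
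\[
\E Z(f)\le A\Big(\theta\max_rp_{(r)}\log(1+r)\Big)^{1/2}.
\]

For a finitely supported array $x\ge0$ on $\mathbb Z^d$, the quantity $\max_rx_{(r)}\log(1+r)$ is equivalent to
\[
\max_J\frac{\log(1+\#J)}{\#J}\sum_{k\in J}|x_k| ,
\]
where $J$ ranges over the nonempty finite sets. This holds because $\sum_{i\le r}1/\log(1+i)\le Ar/\log(1+r)$. The displayed expression is a monotone norm, invariant under permutations. Now $p_k\le h^d+A\sum_le^{-|l|}\pi_{k+l}$, and the constant array $h^d$ is an average of permutations of $(\pi_k)$. Hence $\max_rp_{(r)}\log(1+r)\le A\Lambda$, which gives the upper bound on $\E Z(f)$. By \eqref{bdd}, both upper bounds apply to $\bar K$.

For the lower bounds, take the $r$ heaviest cubes. By \eqref{near}, we can select at least $\max(1,ar)$ functions $\varphi_k$ with disjoint supports and $P\varphi_k^2\ge a\pi_{(r)}$. Each support has mass at most $Ah$, so $(P\varphi_k)^2\le AhP\varphi_k^2$. For large $j$, the centered functions are thus at distance at least $a\sqrt{\pi_{(r)}}$ from each other and from $0$ in $L_2(P)$. With $r=1$, \eqref{rep} gives $\sigma(\bar K)\ge a\sqrt{\pi_{(1)}}$. For general $r$, Sudakov's minoration gives $\E Z(\bar K)\ge a\sqrt{\pi_{(r)}\log(1+r)}$. \qed

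\end{document}
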